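\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\SAT}{\ensuremath{\mathsf{SAT}}}
\newcommand{\CMS}{\ensuremath{\mathsf{CryptoMiniSAT}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Sharp Threshold For Low-Degree Solvers\\ On Satisfiable Random CNF-XOR Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashing-based counters and samplers solve CNF formulas conjoined with random XOR-clauses. Such formulas are empirically hard well inside the satisfiable region, but the usual geometric explanations of hardness do not apply to algorithms that use Gaussian elimination. We determine where hardness begins for solvers whose output is a low-degree polynomial over $\FF_2$ in the right-hand sides of the XOR-clauses, with arbitrary dependence on the rest of the formula. Gaussian elimination has degree one.

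For every $k$-CNF formula with $n$ variables and $O(n)$ clauses, the critical number of XOR-clauses is, up to $o(n)$, the largest dimension of an affine subspace of its solutions. Below this threshold degree one suffices. Above it, every solver of degree $D$ succeeds with probability at most $2^{-n/2^{O(D)}}$. This holds for $D$ up to a constant times the logarithm of the expected XOR width, and thus up to $\Omega(\log n)$ for standard hashing. For random $k$-CNF formulas of density $2^{\beta k}$, with $0<\beta<1$, the critical XOR-clause density tends to $2^{1-\beta}-1$ as $k\to\infty$. A polynomial-time algorithm asymptotically attains this density, whereas the satisfiability threshold under standard hashing tends to $1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Hashing-based algorithms count and sample the solutions of a CNF formula by adding random XOR-clauses and calling a \SAT~solver \cite{GSS06,CMV13}. The solvers used for this purpose, such as \CMS~\cite{SNC09}, combine search with Gaussian elimination. Dudek, Meel and Vardi introduced random $k$-CNF-XOR formulas as a model of these calls and studied their satisfiability threshold \cite{DMV16}. They then observed exponential runtimes far below that threshold, even where the CNF part and the XOR part are each easy \cite{DMV17}. They also proved that distinct solutions are at linear Hamming distance at every positive XOR-clause density, and proposed this `shattering' as the cause. Their work raises two questions. At what density do satisfiable CNF-XOR formulas become hard, and what changes in the solution space at that density?

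For other random problems, gaps in the Hamming distances between solutions yield lower bounds against local algorithms and low-degree real polynomials \cite{GS17,GJW20,BH21}. These arguments need the output of the algorithm to move little when its input is perturbed. Gaussian elimination lacks this property, and it solves a pure XOR formula however far apart the solutions are. Resolution over parities does capture solvers with XOR reasoning \cite{BS26}, and exponential lower bounds for it have recently appeared \cite{Braun26}, but such bounds concern unsatisfiable formulas.

We study a class of algorithms that contains Gaussian elimination. Write the XOR-clauses as $Ax=b$. Once $A$ is fixed, elimination returns a linear function of $b$. We allow a solver unlimited computation on the CNF formula $F$ and on $A$, after which its output must be a polynomial of degree $D$ in $b$ over $\FF_2$. The closest earlier lower bound that we know for such maps is due to Bri\"et, Buhrman, Castro-Silva and Neumann \cite{BBCN24}. They show that maps of constant degree recover a message from a noisy codeword with vanishing probability. In their problem one answer is correct. In ours there are exponentially many correct answers, and linear maps do find one over part of the satisfiable region.

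The boundary of that part is given by $a(F)$, the largest dimension of an affine subspace consisting of solutions of $F$. Our contributions are as follows.
\begin{enumerate}
\item We prove (in Section \ref{sec:threshold}) that, for every $k$-CNF formula with $O(n)$ clauses, low-degree solvers have a sharp threshold at $a(F)$ XOR-clauses. With $\varepsilon n$ fewer XOR-clauses, degree one succeeds. With $\varepsilon n$ more, degree $D$ succeeds with probability at most $2^{-n/C^D}$, for all $D\le c\log(pn)$. Here $pn$ is the expected XOR width, which may range from order $\log n$ to $n/2$.

\item We prove (in Section \ref{sec:threshold}) that the solution space changes at the same point. Below the threshold it contains an affine subspace of dimension $\Omega(n)$. Above it, and in the same range of degrees, a map of degree $D$ from random bits to solutions has min-entropy at most $C^D$. The proof rests on a separation property of \emph{tuples} of solutions in the rank metric.

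\item We bound the threshold for random $k$-CNF formulas (in Section \ref{sec:location}). Whenever the CNF part is satisfiable, the threshold lies strictly below the satisfiability threshold for standard hashing. Polynomial-time algorithms reach it at small $k$-clause densities, and asymptotically for large $k$. For large $k$, low-degree solvers fail on all but a vanishing fraction of the phase diagram.
\end{enumerate}

The lower bounds are unconditional, but they concern a restricted class. They do not cover solvers, such as \CMS, that may adapt their pivots to $b$ without limit.

\section{Notations and Preliminaries}\label{sec:prelims}

We identify truth assignments with vectors in $\FF^n$. We write $\Sol(F)$ for the solution space of $F$ and $\#F$ for its size. Logarithms are binary, except for $\ln$, and $h$ is the binary entropy function. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

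We use the random model of \cite{DMV17}. A $k$-clause is a disjunction of literals on $k$ distinct variables, and $F_k(n,rn)$ consists of $\ceil{rn}$ independent uniform $k$-clauses. The XOR formula $Q^p(n,sn)$ is a system $Ax=b$ of $m=\ceil{sn}$ equations. The entries of $A$ are independent and equal $1$ with probability $p$, and $b$ is uniform and independent of $A$. A random $k$-CNF-XOR formula is $F_k(n,rn)\wedge Q^p(n,sn)$, with the two parts independent. We call $p=p(n)$ \emph{admissible} if
\[
\frac{2\ln n}{sn}\le p\le \frac12
\]
for all large $n$. This includes the range of the separation theorem of \cite{DMV17}. Standard hashing uses $p=1/2$. In that case $F\wedge Q^{1/2}(n,sn)$ is satisfiable w.h.p.\ whenever $\log\#F-sn\to\infty$ \cite[Lemma 7]{DMV16}.

The \emph{affine dimension} $a(F)$ is the largest dimension of an affine subspace of $\FF^n$ contained in $\Sol(F)$. Such subspaces also arise in lower bounds for depth-three circuits \cite{PSZ00}. If $F$ is unsatisfiable we set $a(F)=0$, and our lower bounds then hold trivially. The \emph{rank} of a set of points is the largest number of affinely independent points in it. Equivalently, it is the dimension of the span of the vectors $(1,x)$ with $x$ in the set.

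A map $P:\FF^t\to\FF^n$ has \emph{degree $D$} if each coordinate is a polynomial of degree at most $D$ over $\FF_2$. A \emph{solver of degree $D$} is a procedure whose output, for every fixed $F$, $A$ and random seed, is a map of degree $D$ in $b$. For example, a solver of degree one may spend unlimited time choosing a partial assignment or extra equations from $F$ and $A$, and then run Gaussian elimination. A solver may also run $T$ rounds, each of which applies an affine map and then replaces every bit by a function of $w$ bits. If these maps and functions are chosen independently of $b$, its degree is $w^T$.

\section{The Threshold for Low-Degree Solvers}\label{sec:threshold}

Throughout this section we fix $k\ge2$, $r>0$ and $s,\varepsilon\in(0,1)$, and we let $p$ be admissible. The formula $F$ is any $k$-CNF formula with $n$ variables and at most $\ceil{rn}$ clauses, chosen independently of $A$. We write $F_b$ for $F\wedge(Ax=b)$. The constants $c>0$ and $C>1$ depend only on $k,r,s,\varepsilon$, and all estimates are uniform in $F$.

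\begin{theorem}\label{thm:solver}
There are constants $c$ and $C$ such that the following hold w.h.p.\ over $A$.
\begin{enumerate}
\item[(a)] If $a(F)\ge(s+\varepsilon)n$, then some map $P$ of degree one satisfies $P(b)\in\Sol(F_b)$ for every $b$. It can be computed in polynomial time from any affine subspace of $\Sol(F)$ that has dimension at least $(s+\varepsilon)n$ and is chosen independently of $A$.
\item[(b)] If $a(F)\le(s-\varepsilon)n$, then for every integer $1\le D\le c\log(pn)$ and every map $P:\FF^m\to\FF^n$ of degree $D$,
\[
\Pr_b\left[P(b)\in\Sol(F_b)\right]\le 2^{-n/C^D}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma \ref{lem:basic}(b), by solving $Ax=b$ inside the subspace. Part (b) follows from Lemma \ref{lem:biased} and Lemma \ref{lem:final}(a), both applied with $\varepsilon/2$ in place of $\varepsilon$. These lemmas are proved in Section \ref{sec:proofs}.
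\end{proof}

Part (b) holds for all maps at once, so $P$ may depend arbitrarily on $F$ and $A$. The bound also survives restarts. A list of $2^{n/(2C^D)}$ maps of degree $D$ contains a successful one for at most a $2^{-n/(2C^D)}$ fraction of all $b$. Thus a solver of constant degree needs exponentially many restarts. It still fails if it receives a sufficiently small linear number of bits of arbitrary advice about $b$.

The next theorem describes the solution space of a single formula. Here the map may depend on $b$ as well, and it may use any number of random bits.

\begin{theorem}\label{thm:geometry}
There are constants $c$ and $C$ such that, w.h.p.\ over $A$, the following hold for every $b$.
\begin{enumerate}
\item[(a)] If $a(F)\ge(s+\varepsilon)n$, then $\Sol(F_b)$ contains an affine subspace of dimension at least $\varepsilon n-1$.
\item[(b)] If $a(F)\le(s-\varepsilon)n$, then for every integer $1\le D\le c\log(pn)$, every $t$, and every map $P:\FF^t\to\FF^n$ of degree $D$,
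\[
\Pr_z\left[P(z)\in\Sol(F_b)\right]\le 2\Big(\max_x\Pr_z[P(z)=x]\Big)^{1/C^D},
\]
where $z$ is uniform in $\FF^t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma \ref{lem:basic}(b). Part (b) follows from Lemma \ref{lem:biased} and Lemma \ref{lem:final}(b), again with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

Taking $D=1$ shows that the affine dimension of $F_b$ drops from $\Omega(n)$ to $O(1)$ at the threshold. In contrast, distinct solutions are at Hamming distance $\Omega(n)$ on both sides.

The proof also applies when $F$ is replaced by a cardinality constraint. Prange's algorithm \cite{Prange62} solves $Ax=b$ on $m$ pivot columns, and it typically returns a vector of weight about $sn/2$. Low-degree maps cannot improve the constant.

\begin{corollary}\label{cor:prange}
Let $0<\omega<s/2$. The conclusions of Theorems \ref{thm:solver}(b) and \ref{thm:geometry}(b) hold, with constants depending on $s$ and $\omega$, when $F$ is replaced by the constraint that $x$ has weight at most $\omega n$.
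\end{corollary}
\begin{proof}
Combine Lemma \ref{lem:biased}(b), for small $\gamma$, with Lemma \ref{lem:final}.
\end{proof}

\subsection{Proofs}\label{sec:proofs}

The argument has three main steps. First, every distribution on $\Sol(F)$ biases nearly $n-a(F)$ independent parities. Second, consider several tuples of solutions whose entrywise differences span a small subspace, and whose entrywise averages show those biases. The biased parities can then be read off from the differences, so each solution is described by little more than $a(F)$ bits. There are too few such tuples for any to survive the XOR-clauses. Third, this separation in rank forces any map that produces many solutions to have exponentially large rank on some small affine subspace of its inputs. A map of fixed degree has only polynomially large rank there.

We begin with two facts about $A$. The first is essentially the separation theorem of \cite{DMV17}, and we include a short proof for our range of parameters.

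\begin{lemma}\label{lem:basic}
There is $\lambda=\lambda(s)>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $A_0$ consists of the first $m_0\ge0.9sn$ rows of $A$, then w.h.p.\ every nonzero vector in $\ker A_0$ has weight greater than $\lambda n$.
\item[(b)] If $W$ is a fixed affine subspace of dimension at least $(s+\varepsilon)n$, then w.h.p.\ $A$ maps $W$ onto $\FF^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
A sum of $w$ distinct entries of $A$ takes any given value with probability at most $\pi_w=(1+(1-2p)^w)/2$. If $pw\le1/2$ then $\pi_w\le e^{-pw}\cosh(pw)\le e^{-3pw/4}$. Otherwise $\pi_w<0.7$. Hence, for $d\ge0.9sn$ and sufficiently small $\lambda$,
\begin{equation}\label{eq:sum}
\sum_{1\le w\le\lambda n}\binom nw\pi_w^{d}\le\sum_{w\ge1}n^{-0.35w}+2^{h(\lambda)n}\,0.7^{0.9sn}=o(1).
\end{equation}
Taking $d=m_0$ proves (a).

For (b), let $d=\dim W$. If $A$ does not map $W$ onto $\FF^m$, then $y^{\mathsf T}A$ annihilates the direction space of $W$ for some $y\ne0$. This condition determines $d$ of the independent coordinates of $y^{\mathsf T}A$ from the others. Its probability is therefore at most $\pi_w^d$, where $w$ is the weight of $y$. Weights up to $\lambda n$ contribute $o(1)$ by \eqref{eq:sum}. The other weights contribute at most $2^m(1/2+o(1))^d=o(1)$.
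\end{proof}

Let $Z\subseteq\FF^n$ be nonempty, and let $\LL$ be a set of at most $Ln$ linear forms on $\FF^n$, where $L\ge1$ is a constant. Put $\chi(x)=((-1)^{\ell(x)})_{\ell\in\LL}$. We give $\mathbb R^{\LL}$ the inner product $\langle u,v\rangle=\frac1n\sum_\ell u_\ell v_\ell$, so that $\|\chi(x)\|^2\le L$. A \emph{profile} is a vector $\mu=\mathsf E[\chi(X)]$, where $X$ is any random variable with values in $Z$. We say that $Z$ is \emph{$(\gamma,a)$-biased} if, for every profile $\mu$, the forms $\ell\in\LL$ with $|\mu_\ell|\ge\gamma$ span a space of dimension at least $n-a$.

The next lemma is the only step that uses the CNF structure.

\begin{lemma}\label{lem:biased}
\begin{enumerate}
\item[(a)] Let $F$ be satisfiable, and let $\LL$ consist of the nonzero forms supported within a single clause, so that we may take $L=2^k(r+1)$. Then $\Sol(F)$ is $(\gamma,a(F)+\varepsilon n)$-biased for $\gamma=\varepsilon/(kL)$.
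\item[(b)] Let $\LL$ consist of the $n$ coordinates. For every $\gamma>0$, the set of vectors of weight at most $\omega n$ is $(\gamma,(2\omega+\gamma)n)$-biased.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $X$ take values in $\Sol(F)$ and have profile $\mu$. For a clause $J$, let $u_J$ be the assignment to its variables that falsifies it. Let $V_J$ be the span of the forms supported within $J$ that have $|\mu_\ell|\ge\gamma$. Since $X$ never falsifies $J$, the numbers $\mathsf E[(-1)^{\ell(X)+\ell(u_J)}]$ sum to zero over all $2^k$ forms $\ell$ on $J$. Each term with $\ell\notin V_J$ has absolute value less than $\gamma$. Therefore
\[
\Pr\left[\ell(X)=\ell(u_J)\text{ for all }\ell\in V_J\right]
=\frac1{|V_J|}\sum_{\ell\in V_J}\mathsf E\big[(-1)^{\ell(X)+\ell(u_J)}\big]\le2^k\gamma .
\]
So there is a solution $x$ for which this event occurs for at most $\gamma Ln$ clauses. Call these clauses exceptional.

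Let $V=\sum_JV_J$. Consider the affine subspace of all $y$ that agree with $x$ on every form in $V$ and on every variable of an exceptional clause. Such a $y$ satisfies each exceptional clause because $x$ does. It satisfies every other clause $J$ because some form in $V_J$ distinguishes it from $u_J$. Thus $a(F)\ge n-\dim V-k\gamma Ln$, as required.

(b) Every profile has $\sum_i\mu_i\ge(1-2\omega)n$. Hence at least $(1-2\omega-\gamma)n$ of its coordinates are at least $\gamma$.
\end{proof}

For the next three lemmas, fix a $(\gamma,a)$-biased set $Z$ that does not depend on $A$. We may take $a$ to be a nonnegative integer. Let $A_0$ consist of the first $m_0$ rows of $A$, where
\begin{equation}\label{eq:rows}
\max\{0.9sn,\ a+\varepsilon n/2\}\le m_0\le n .
\end{equation}
Choose $\tau\in(0,\gamma^2/8)$ with $h(4\tau/\gamma^2)\le\varepsilon/8$, and define the constants
\[
\eta=\varepsilon/8,\qquad N=\ceil{L/\tau},\qquad K_*=(8L+12)/\varepsilon,\qquad c_0=\min\{2\lambda,1/N\}.
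\]

We now prove the separation in rank. Recovering a biased function from its differences by a majority vote is an idea from the study of Reed--Muller codes \cite{BV10,KLP12}. Weighing the number of configurations against their rank is standard for random linear codes \cite{GHK10}.

\begin{lemma}\label{lem:rank}
W.h.p.\ there is no array of points $x_{ij}\in\FF^n$, with $1\le i\le K$, $1\le j\le N$ and $K_*\le K\le c_0pn$, that has all of the following properties.
\begin{enumerate}
\item[(i)] The points $x_{11},\dots,x_{K1}$ are affinely independent and lie in one coset of $\ker A_0$.
\item[(ii)] The differences $x_{ij}+x_{i1}$ span a space of dimension at most $\eta K$.
\item[(iii)] Some profile $\mu$ satisfies $\sum_{i=1}^K\big\|\frac1N\sum_{j=1}^N\chi(x_{ij})-\mu\big\|^2\le4\tau K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $K$. We first count the tuples $(x_{11},\dots,x_{K1})$ that extend to an array satisfying (ii) and (iii). This family of tuples does not depend on $A$.

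Specify $n-a$ independent forms with $|\mu_\ell|\ge\gamma$, together with the signs of these $\mu_\ell$. There are at most $3^{Ln}\le2^{2Ln}$ choices. Next specify all the differences $x_{ij}+x_{i1}$, by giving $\floor{\eta K}$ spanning vectors and the coefficients of each difference. Since $NK\le n$, there are at most $2^{\eta K(n+NK)}\le2^{2\eta Kn}$ choices.

For every $i$ and every specified form $\ell$,
\[
\frac1N\sum_j(-1)^{\ell(x_{ij})}=(-1)^{\ell(x_{i1})}\cdot\frac1N\sum_j(-1)^{\ell(x_{ij}+x_{i1})},
\]
and the last average is now known. Guess $\ell(x_{i1})$ so that the product has the sign of $\mu_\ell$, and guess $0$ if the average vanishes. Each wrong guess contributes at least $\gamma^2/n$ to the sum in (iii). So at most $4\tau Kn/\gamma^2$ of the at most $Kn$ guesses are wrong, and there are at most $2^{h(4\tau/\gamma^2)Kn}$ choices for the set of wrong guesses. After these are corrected, each $x_{i1}$ has $2^a$ possible values. The number of tuples is therefore at most
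\[
2^{2Ln+aK+\varepsilon Kn/4}.
\]

Consider an affinely independent tuple in this family, and let $U$ be the $(K-1)$-dimensional span of the vectors $x_{i1}+x_{11}$. Property (i) requires $U\subseteq\ker A_0$. By Lemma \ref{lem:basic}(a), we need only consider tuples for which every nonzero vector of $U$ has weight greater than $\lambda n$. A random row annihilates such a $U$ with probability
\[
2^{-(K-1)}\sum_{u\in U}(1-2p)^{|u|}\le2^{-(K-1)}+e^{-2\lambda pn}\le2^{-(K-2)},
\]
where $|u|$ is the weight of $u$. By \eqref{eq:rows}, the expected number of these tuples that satisfy (i) is at most
\[
2^{2Ln+aK+\varepsilon Kn/4-(K-2)m_0}\le2^{(2L+2)n-\varepsilon Kn/4}\le2^{-n}.
\]
Summing over $K\le n$ completes the proof.
\end{proof}

The \emph{deficiency} of a nonempty set $S\subseteq\FF^t$ is $\df(S)=t-\log|S|$. Given a map $P:S\to Z$ and a nonempty set $T\subseteq S$, let $\mu(T)$ be the average of $\chi(P(z))$ over $z\in T$. This is a profile. To obtain property (iii), we use an energy increment to pass to a set whose large subsets all have nearly the same profile. Put $\kappa=1+\log(1+L/\tau)$.

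\begin{lemma}\label{lem:regular}
Let $M,R\ge1$, let $\df(S)\le R$, and let $P:S\to Z$. There are a number $R'\ge1$ with $MR'\le(\kappa M)^NR$, a set $S'\subseteq S$ with $\df(S')\le R'$, and a profile $\mu$, such that
\[
\|\mu(T)-\mu\|^2\le3\tau\quad\text{for all }T\subseteq S'\text{ with }\df(T)\le MR'.
\]
\end{lemma}
\begin{proof}
Let $R_i=(\kappa M)^iR$. Let $e_i$ be the maximum of $\|\mu(T)\|^2$ over all $T\subseteq S$ with $\df(T)\le R_i$. Then $0\le e_0\le e_1\le\dots\le L$, so $e_{i+1}\le e_i+\tau$ for some $i<N$. Let $T_i$ attain $e_i$, put $\mu=\mu(T_i)$, and let
\[
S'=\{z\in T_i:\langle\chi(P(z)),\mu\rangle\ge e_i-\tau\}.
\]
This inner product has mean $e_i$ on $T_i$ and never exceeds $L$. Hence $|S'|\ge|T_i|\,\tau/(L+\tau)$, and so $\df(S')\le R_i+\kappa-1\le\kappa R_i$. Put $R'=\kappa R_i$, so that $MR'=R_{i+1}$. Every $T\subseteq S'$ with $\df(T)\le R_{i+1}$ satisfies
\[
\|\mu(T)-\mu\|^2\le e_{i+1}-2(e_i-\tau)+e_i\le3\tau.\qedhere
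\]
\end{proof}

The next lemma is the central step, and it assumes nothing about the degree of $P$. We build a subspace of inputs one direction at a time, as in the Cauchy--Schwarz arguments for uniformity norms \cite{Gowers01}. Before each step we extract a common core, in a linear analogue of the spread argument for sunflowers \cite{ALWZ21}. Lemma \ref{lem:rank} shows that the core misses a constant fraction of the dimensions. Put
\[
\theta=\min\{\eta/N,1/K_*\},\qquad B=(16\kappa)^N .
\]

\begin{lemma}\label{lem:growth}
Suppose that $A_0$ satisfies the conclusion of Lemma \ref{lem:rank}. Let $q\ge1$ be an integer with $2^q\le c_0pn$, let $R\ge1$, and let $S\subseteq\FF^t$ have $\df(S)\le R$. Let $P:S\to Z$ be any map whose values lie in one coset of $\ker A_0$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] $P$ is constant on a subset of $S$ of deficiency at most $B^qR$.
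\item[(b)] $S$ contains an affine subspace of dimension at most $q$ whose image under $P$ has rank at least $(1+\theta)^q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that (a) fails. Apply Lemma \ref{lem:regular} with $M=4^{q+1}$ to obtain $R'$, $S'$ and $\mu$. Note that $MR'\le B^qR$. Define $K_0=1$ and $K_{l+1}=\ceil{(1+\theta)K_l}$, so that $(1+\theta)^l\le K_l\le2^l$.

For $l=0,\dots,q$ we construct a linear subspace $G_l\subseteq\FF^t$ of dimension at most $l$ and a nonempty set $Y_l$ with $\df(Y_l)\le4^l(R'+6)$. For every $y\in Y_l$, the coset $y+G_l$ will lie in $S'$ and its image will have rank at least $K_l$. The case $l=q$ gives (b). We start with $G_0=\{0\}$ and $Y_0=S'$. Suppose that $G_l$ and $Y_l$ are given for some $l<q$, and write $K=K_l$.

\emph{Extracting a core.} The space $G_l$ has at most $2^{2^l}$ subsets. So there are $g_1,\dots,g_K\in G_l$ and $Y\subseteq Y_l$, with $\df(Y)\le\df(Y_l)+2^l$, such that $P(y+g_1),\dots,P(y+g_K)$ are affinely independent for every $y\in Y$. Let $\Phi_y:\FF^K\to\FF^{n+1}$ be the injective linear map that sends the $i$th unit vector to $(1,P(y+g_i))$.

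Choose a subspace $U\subseteq\FF^K$ of maximum dimension such that the maps $\Phi_y$ agree on $U$ for all $y$ in some set $Y'\subseteq Y$ with $|Y'|\ge2^{-(2K+1)\dim U}|Y|$. The zero subspace qualifies, so $U$ exists. We have
\begin{equation}\label{eq:def}
\df(Y')\le\df(Y_l)+2^l+(2K+1)K\le4^l(R'+10)\le MR'.
\end{equation}
By maximality of $U$,
\begin{equation}\label{eq:spread}
\Pr_{y\in Y'}[\Phi_yu=v]<2^{-(2K+1)}\quad\text{for all }u\notin U\text{ and all }v\in\FF^{n+1}.
\end{equation}

\emph{Bounding the core.} Let $d=K-\dim U$. We claim that $d\ge\theta K$. If $d=0$, then $P$ is constant on $Y'+g_1$, and \eqref{eq:def} gives (a). So $d\ge1$, which proves the claim when $K<K_*$.

Suppose that $K\ge K_*$. Choose $y_1,\dots,y_N$ independently and uniformly from $Y'$, and set $x_{ij}=P(y_j+g_i)$. Each set $Y'+g_i$ lies in $S'$ and has deficiency at most $MR'$. Hence
\[
\mathsf E\Big\|\frac1N\sum_j\chi(x_{ij})-\mu\Big\|^2\le\|\mu(Y'+g_i)-\mu\|^2+\frac LN\le4\tau .
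\]
Some choice of $y_1,\dots,y_N$ therefore satisfies property (iii) of Lemma \ref{lem:rank}. Property (i) holds by construction and $K\le2^q\le c_0pn$, so property (ii) fails. Each map $\Phi_{y_j}+\Phi_{y_1}$ vanishes on $U$, so the differences $x_{ij}+x_{i1}$ span at most $Nd$ dimensions. Thus $Nd>\eta K$, which proves the claim. Since $d$ is an integer, $K+d\ge K_{l+1}$.

\emph{Adding a direction.} Call a pair $(y,y')\in Y'\times Y'$ good if $\Phi_{y'}u\notin\operatorname{im}\Phi_y$ for every $u\notin U$. For fixed $y$, there are at most $2^{2K}$ pairs $(u,v)$ with $u\notin U$ and $v\in\operatorname{im}\Phi_y$. By \eqref{eq:spread}, at least half of all pairs $(y,y')$ are good. For a good pair, the images of $\Phi_y$ and $\Phi_{y'}$ intersect in dimension at most $\dim U$. Together they span at least $K+d$ dimensions.

Some $g\in\FF^t$ equals $y+y'$ for at least $|Y'|^2/2^{t+1}$ good pairs. Let $Y_{l+1}$ be the set of first members of these pairs, and let $G_{l+1}$ be spanned by $G_l$ and $g$. For $y\in Y_{l+1}$, the coset $y+G_{l+1}$ is the union of $y+G_l$ and $y'+G_l$. It therefore lies in $S'$, and its image has rank at least $K_{l+1}$. Finally, \eqref{eq:def} gives
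\[
\df(Y_{l+1})\le2\,\df(Y')+1\le4^{l+1}(R'+6).\qedhere
\]
\end{proof}

It remains to observe that a map of low degree cannot satisfy alternative (b).

\begin{lemma}\label{lem:final}
Let $Z$ be a fixed $(\gamma,a)$-biased set with $0\le a\le(s-\varepsilon)n$, and put $Z_b=\{x\in Z:Ax=b\}$. There are $c>0$ and $C>1$, depending only on $s,\varepsilon,\gamma,L$, such that w.h.p.\ the following hold for all integers $1\le D\le c\log(pn)$.
\begin{enumerate}
\item[(a)] Every $P:\FF^m\to\FF^n$ of degree $D$ has $\Pr_b[P(b)\in Z_b]\le2^{-n/C^D}$.
\item[(b)] For all $b$ and $t$, every $P:\FF^t\to\FF^n$ of degree $D$ has $\Pr_z[P(z)\in Z_b]\le2(\max_x\Pr_z[P(z)=x])^{1/C^D}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a positive integer $C_1$ with $(1+\theta)^{C_1}>eC_1$, and put $q=C_1D$ and $C_0=B^{C_1}$. Since $pn\to\infty$, we have $2^q\le c_0pn$ if $c$ is small and $n$ is large. On an affine subspace of dimension at most $q$, the map $(1,P)$ is a polynomial of degree at most $D$ in at most $q$ parameters. Its values lie in the span of its coefficient vectors. The image of the subspace thus has rank at most
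\[
\sum_{i\le D}\binom qi\le(eC_1)^D<(1+\theta)^q .
\]
So alternative (b) of Lemma \ref{lem:growth} is impossible. Taking $R=\log(2/\delta)$ in that lemma gives the following statement, w.h.p.\ over $A_0$.
\begin{quote}
$(\ast)$ If a map of degree $D$ sends a set $S\subseteq\FF^t$ of density $\delta>0$ into $Z$ and into one coset of $\ker A_0$, then it is constant on a subset of $S$ whose density in $\FF^t$ is at least $(\delta/2)^{C_0^D}$.
\end{quote}
With $A_0=A$ and $S=P^{-1}(Z_b)$, this proves (b) for every $C\ge C_0$.

For (a), let $t=\floor{\varepsilon n/10}$ and $m_0=m-t$. Since $\varepsilon\le s$, condition \eqref{eq:rows} holds. Fix the first $m_0$ bits $b_0$ of $b$, and let $S$ be the set of $z\in\FF^t$ with $P(b_0,z)\in Z_{(b_0,z)}$. The map $z\mapsto P(b_0,z)$ sends $S$ into the coset $A_0x=b_0$. It is injective on $S$, because $z$ can be recovered from $AP(b_0,z)$. By $(\ast)$, the density of $S$ is at most $2^{1-t/C_0^D}$. Put $C=20C_0/\varepsilon$, and decrease $c$ so that $C^D\le\sqrt n$. For large $n$ the density is then at most $2^{-n/C^D}$. Averaging over $b_0$ proves (a).
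\end{proof}

\section{The Location of the Threshold}\label{sec:location}

We now take $F=F_k(n,rn)$. Theorem \ref{thm:solver} leaves two tasks: to estimate $a(F)$, and to find a large affine subspace of solutions efficiently. We first consider fixed $k$.

\begin{theorem}\label{thm:fixed}
Let $k\ge2$, $r>0$ and $F=F_k(n,rn)$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] If $F$ is satisfiable, then $a(F)\le\log\#F-\Omega(n)$.
\item[(b)] $a(F)/n\le1-\frac2k\Big(1-\big(1+\binom k2r\big)^{-1/(k-1)}\Big)+o(1)$.
\item[(c)] If $r<1$, a polynomial-time algorithm finds a subcube of $\Sol(F)$ of dimension at least $n-\ceil{rn}$.
\item[(d)] If $r<1/(k(k-1))$, a polynomial-time algorithm finds an affine subspace of $\Sol(F)$ of dimension exactly $a(F)$.
\end{enumerate}
\end{theorem}

The proof appears in Section \ref{sec:proofs2}. By (a), for $p=1/2$ and at every positive $k$-clause density at which $F$ is satisfiable, there is an interval of XOR-clause densities on which solutions exist and low-degree solvers fail. For a concrete case take $k=3$, $r=1$ and $p=1/2$, one of the settings tested in \cite{DMV17}. By (b), low-degree solvers fail for $s>2/3$. The formula is satisfiable w.h.p.\ for $s<0.73$, by evaluating the bound of \cite[Theorem 2(a)]{DMV16}.

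By (c) and Theorem \ref{thm:solver}(a), random $k$-CNF-XOR formulas with admissible $p$ are solved w.h.p.\ in polynomial time whenever $r+s<1$. Their solutions are linearly separated, so separation alone does not make a mixed formula hard. By (d), at small $r$ the threshold itself is reached in polynomial time.

For large $k$ we can locate the threshold asymptotically.

\begin{theorem}\label{thm:large}
Let $\beta\in(0,1)$, $\varepsilon>0$ and $\alpha_*=2^{1-\beta}-1$. For all sufficiently large $k$, with $r=2^{\beta k}$ and $F=F_k(n,rn)$, w.h.p.
\[
|a(F)/n-\alpha_*|\le\varepsilon\qquad\text{and}\qquad\log\#F\ge(1-\varepsilon)n .
\]
Moreover, w.h.p.\ a polynomial-time algorithm finds a subcube of $\Sol(F)$ of dimension at least $(\alpha_*-\varepsilon)n$.
\end{theorem}
\begin{proof}
Combine Lemmas \ref{lem:upper} and \ref{lem:lower} below.
\end{proof}

\begin{corollary}\label{cor:large}
Let $\beta,s\in(0,1)$, let $k$ be sufficiently large, and consider $F_k(n,2^{\beta k}n)\wedge Q^{1/2}(n,sn)$. This formula is satisfiable w.h.p.
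\begin{enumerate}
\item[(a)] If $s<2^{1-\beta}-1$, a polynomial-time solver of degree one finds a solution w.h.p.
\item[(b)] If $s>2^{1-\beta}-1$, there are $c>0$ and $C>1$ such that, w.h.p.\ over $F$ and $A$, every solver of degree $1\le D\le c\log n$ succeeds with probability at most $2^{-n/C^D}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorems \ref{thm:solver} and \ref{thm:large}, together with the satisfiability criterion of Section \ref{sec:prelims}.
\end{proof}

The satisfiable region lies in the rectangle $0\le r\le2^k\ln2$, $0\le s\le1$. Adding clauses cannot increase $a(F)$, so the lower bound also holds for every $r\ge2^{\beta k}$. Taking $\beta$ close to $1$ shows that low-degree solvers fail on a fraction of this rectangle that tends to $1$ with $k$. For these solvers and large $k$, this confirms the suggestion of \cite{DMV17} that hardness is almost everywhere.

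\subsection{Proofs}\label{sec:proofs2}

View each literal as an affine function that equals $1$ when the literal is true. A \emph{strengthening} of a clause is an equation stating that some nonempty subset of its literals has sum $1$. It implies the clause. Our first lemma expresses $a(F)$ in these terms.

\begin{lemma}\label{lem:strength}
Every maximal affine subspace of $\Sol(F)$ is the solution set of a system with one strengthening for each clause. Moreover, the affine dimension is additive over satisfiable formulas on disjoint sets of variables.
\end{lemma}
\begin{proof}
Let $W\subseteq\Sol(F)$ be a nonempty affine subspace. For each clause, the system that sets all its literals to $0$ has no solution in $W$. By linear algebra, some sum of these literals is identically $1$ on $W$. These strengthenings define an affine subspace between $W$ and $\Sol(F)$, which proves the first claim. For the second, a product of affine subspaces is affine, and every affine subspace is contained in the product of its projections.
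\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
(a) By Chebyshev's inequality, w.h.p.\ $(re^{-k^2r}+o(1))n$ clauses share no variable with any other clause. Each contributes $k-1$ to $a(F)$ and $\log(2^k-1)>k-1$ to $\log\#F$. The rest of the formula contributes at least as much to $\log\#F$ as to $a(F)$.

(b) Scan the clauses, and keep a clause if none of its literals occurs in a clause kept earlier. If a fraction $u$ of the $2n$ literals is unused, the next clause is kept with probability $u^k+O(1/n)$, and keeping it decreases $u$ by $k/(2n)$. By the differential equation method \cite{Wormald95}, $u$ w.h.p.\ follows $du/dr=-ku^k/2$ up to $o(1)$. So $(2(1-u)/k+o(1))n$ clauses are kept, where $u=(1+\binom k2r)^{-1/(k-1)}$.

By Lemma \ref{lem:strength}, it suffices to show that every consistent system of strengthenings of the kept clauses has only $o(n)$ independent linear dependencies. Each variable occurs in at most two of the equations, and if it occurs in two then it does so with opposite signs. Form a multigraph on the equations, with one edge for each variable that occurs twice. The dependencies are generated by the components in which every variable occurs twice. If such a component has $v$ vertices and $w$ edges, then summing its equations gives $w\equiv v\pmod 2$. It is therefore not a tree, and it yields a cycle in the clause-variable incidence graph of $F$. These cycles share no clauses. For each fixed $g$, the expected number of cycles through at most $g$ clauses is $O(1)$, and at most $\ceil{rn}/g$ longer cycles can be clause-disjoint. So w.h.p.\ every family of clause-disjoint cycles has size $o(n)$.

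(c) Retain two random literals of each clause. The resulting random $2$-CNF formula is satisfiable w.h.p.\ \cite{CR92}, and it can be solved in polynomial time. Fix one true literal in each clause and leave the other variables free.

(d) In this range the hypergraph of clauses is subcritical, and w.h.p.\ every component has $O(\log n)$ clauses \cite{SS85}. Also $F$ is satisfiable w.h.p.\ by (c). In each component, try all $n^{O(1)}$ systems of strengthenings and retain a consistent one of least rank. The result is optimal by Lemma \ref{lem:strength}.
\end{proof}

In the remaining two lemmas $r=2^{\beta k}$, so that $r((1+\alpha_*)/2)^k=1$. The upper bound uses the fact that at most $n$ of the clauses are needed to define a maximal subspace.

\begin{lemma}\label{lem:upper}
If $\alpha\in(\alpha_*,1)$ and $k$ is sufficiently large, then w.h.p.\ $a(F)<\alpha n$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:strength}, a maximal affine subspace $W$ of $\Sol(F)$ is defined by strengthenings of at most $n$ clauses. There are at most $\binom{\ceil{rn}}{n}2^{kn}=2^{O(kn)}$ ways to choose $n$ clause indices and a possibly empty set of positions in each. Fix such a choice and expose these $n$ clauses. Suppose that the resulting equations define a subspace $W$ of dimension at least $\alpha n$.

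There is a set $I$ of at least $\alpha n$ coordinates on which $W$ takes all values. If a fresh clause has $i$ variables in $I$, then the projection of $W$ to its variables has at least $2^i$ points. Over the choice of signs, the clause is then falsified somewhere on $W$ with probability at least $2^{i-k}$. Averaging over its variables gives probability at least $(1-o(1))((1+\alpha)/2)^k$. Hence all unexposed clauses hold throughout $W$ with probability at most
\[
\exp\Big(-(1-o(1))(r-1)\Big(\frac{1+\alpha}2\Big)^kn\Big).
\]
The coefficient of $n$ grows exponentially with $k$, so the union bound tends to zero for large $k$.
\end{proof}

The algorithm starts from a fixed assignment and repairs it with a matching, a device also used in \cite{Coja10}.

\begin{lemma}\label{lem:lower}
If $\alpha\in[0,\alpha_*)$ and $k$ is sufficiently large, then w.h.p.\ a polynomial-time algorithm finds a subcube of $\Sol(F)$ of dimension at least $(\alpha-k^{-2})n$, and $\log\#F\ge(1-h(k^{-2}))n-1$.
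\end{lemma}
\begin{proof}
Fix an assignment $\sigma$ and a set $T$ of $\ceil{\alpha n}$ variables. Repeatedly mark any unmarked clause in which every literal true under $\sigma$ has its variable in $T$ or in an already marked clause. When this stops, match the marked clauses to distinct variables that they contain. Set each matched variable to satisfy its clause, leave the unmatched variables of $T$ free, and set all other variables as in $\sigma$. Every unmarked clause has a true literal whose variable is unchanged and not free. So if the matching exists, we obtain a subcube of solutions. It suffices to show that w.h.p.\ fewer than $j_0=\ceil{n/k^2}$ clauses are marked and that they can be matched.

If at least $j_0$ clauses are marked, consider the first $j_0$. Each of their $kj_0$ positions is false under $\sigma$, or is true with its variable in $T$, or is true and shares its variable with another of these positions. We bound the probability of this event for a fixed set of $j_0$ clause indices. We may sample the variables with replacement, at the cost of a factor that depends only on $k$. Designate one of the three types for each position, and expose the $u$ positions of the third type last. At least $u/2$ of them must repeat an earlier variable, which has conditional probability at most $2^u(kj_0/n)^{u/2}$. Summing over the designations and over the at most $(3k^2r)^{j_0}$ sets of indices gives
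\[
O(1)\cdot\bigg(3k^2r\Big(\frac{1+\alpha+2/\sqrt k+o(1)}2\Big)^k\bigg)^{j_0}.
\]
This tends to zero for large $k$, because $\alpha<\alpha_*$.

The probability that some $j\le j_0$ clauses contain at most $j$ variables in total is at most
\[
\sum_{j=1}^{j_0}\binom{\ceil{rn}}j\binom nj\Big(\frac jn\Big)^{kj}\le\sum_{j=1}^{j_0}\Big(8r\Big(\frac jn\Big)^{k-2}\Big)^j\le\sum_{j=1}^{j_0}\Big(\frac jn\Big)^j=o(1)
\]
for large $k$. So w.h.p.\ the matching exists, by Hall's theorem.

The subcube contains a solution within distance $n/k^2$ of $\sigma$, and our bound on the failure probability does not depend on $\sigma$. By Markov's inequality, w.h.p.\ at least half of all assignments are within distance $n/k^2$ of a solution. Hence $\#F\cdot2^{h(k^{-2})n}\ge2^{n-1}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that a sparse $k$-CNF formula $F$ conjoined with random XOR-clauses has a sharp threshold for solvers of low degree over $\FF_2$. For standard hashing, solutions exist up to about $\log\#F$ XOR-clauses, but solvers of degree up to $c\log n$ find them only up to about $a(F)$ XOR-clauses. At that point the solution space loses its large affine subspaces, and low-degree samplers can no longer spread over it. For random $F$, polynomial-time algorithms meet the threshold at small $k$-clause densities and asymptotically for large $k$.

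Our proof needs the rank of a tuple of solutions to grow exponentially with the dimension of a subspace of inputs. That rank cannot exceed $n+1$, so the method stops at logarithmic degree. Extending the lower bound to higher degrees, or to solvers that choose their pivots with unrestricted access to $b$, remains open. So do the exact value of $a(F)/n$ for random $3$-CNF formulas and the range of densities over which it can be attained efficiently.

\begin{thebibliography}{99}\small
\bibitem{ALWZ21} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194, 2021.
\bibitem{BS26} P.~Beame and G.~Sun. Extending CDCL to disjunctions of parity equations. arXiv:2605.15002, 2026.
\bibitem{BV10} A.~Bogdanov and E.~Viola. Pseudorandom bits for polynomials. \emph{SIAM Journal on Computing}, 39, 2010.
\bibitem{Braun26} K.~Braun. An exponential lower bound for the bit pigeonhole principle in resolution over parities. arXiv:2609.23015, 2026.
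\bibitem{BH21} G.~Bresler and B.~Huang. The algorithmic phase transition of random $k$-SAT for low degree polynomials. In \emph{Proc.\ of FOCS}, 2021.
\bibitem{BBCN24} J.~Bri\"et, H.~Buhrman, D.~Castro-Silva, and N.~M.~P. Neumann. Noisy decoding by shallow circuits with parities: classical and quantum. In \emph{Proc.\ of ITCS}, 2024. arXiv:2302.02870.
\bibitem{CMV13} S.~Chakraborty, K.~S. Meel, and M.~Y. Vardi. A scalable approximate model counter. In \emph{Proc.\ of CP}, 2013.
\bibitem{CR92} V.~Chv\'atal and B.~Reed. Mick gets some (the odds are on his side). In \emph{Proc.\ of FOCS}, 1992.
\bibitem{Coja10} A.~Coja-Oghlan. A better algorithm for random $k$-SAT. \emph{SIAM Journal on Computing}, 39, 2010.
\bibitem{DMV16} J.~M. Dudek, K.~S. Meel, and M.~Y. Vardi. Combining the $k$-CNF and XOR phase-transitions. In \emph{Proc.\ of IJCAI}, 2016. arXiv:1702.08392.
\bibitem{DMV17} J.~M. Dudek, K.~S. Meel, and M.~Y. Vardi. The hard problems are almost everywhere for random CNF-XOR formulas. In \emph{Proc.\ of IJCAI}, 2017. arXiv:1710.06378.
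\bibitem{GJW20} D.~Gamarnik, A.~Jagannath, and A.~S. Wein. Low-degree hardness of random optimization problems. In \emph{Proc.\ of FOCS}, 2020.
\bibitem{GS17} D.~Gamarnik and M.~Sudan. Limits of local algorithms over sparse random graphs. \emph{Annals of Probability}, 45, 2017.
\bibitem{GSS06} C.~P. Gomes, A.~Sabharwal, and B.~Selman. Model counting: A new strategy for obtaining good bounds. In \emph{Proc.\ of AAAI}, 2006.
\bibitem{Gowers01} W.~T. Gowers. A new proof of Szemer\'edi's theorem. \emph{Geometric and Functional Analysis}, 11, 2001.
\bibitem{GHK10} V.~Guruswami, J.~H{\aa}stad, and S.~Kopparty. On the list-decodability of random linear codes. In \emph{Proc.\ of STOC}, 2010.
\bibitem{KLP12} T.~Kaufman, S.~Lovett, and E.~Porat. Weight distribution and list-decoding size of Reed--Muller codes. \emph{IEEE Transactions on Information Theory}, 58, 2012.
\bibitem{PSZ00} R.~Paturi, M.~E. Saks, and F.~Zane. Exponential lower bounds for depth three Boolean circuits. \emph{Computational Complexity}, 9, 2000.
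\bibitem{Prange62} E.~Prange. The use of information sets in decoding cyclic codes. \emph{IRE Transactions on Information Theory}, 8, 1962.
\bibitem{SS85} J.~Schmidt-Pruzan and E.~Shamir. Component structure in the evolution of random hypergraphs. \emph{Combinatorica}, 5, 1985.
\bibitem{SNC09} M.~Soos, K.~Nohl, and C.~Castelluccia. Extending SAT solvers to cryptographic problems. In \emph{Proc.\ of SAT}, 2009.
\bibitem{Wormald95} N.~C. Wormald. Differential equations for random processes and random graphs. \emph{Annals of Applied Probability}, 5, 1995.
\end{thebibliography}

\end{document}
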